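# A Short Proof of the Bias-Variance Bound for Truncated LSTD

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowing how much accuracy is lost by compressing a linear system is important for policy evaluation with many features. For least-squares temporal difference learning (LSTD) with a truncated singular value decomposition (SVD), Gehring, Pan and White bound this loss by a sampling term, a vanishing term and a bias term. In this work, we give a short proof of their theorem, with the same constants and the same explicit vanishing term. Two estimates of a double sum over singular bases are replaced by the triangle inequality on a single sum. The argument also gives a variant with a smaller bias term, in which the number of features does not appear. We make the convention for matching singular vectors precise, and show on a two-state chain why this is necessary when singular values repeat.

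## 1 Introduction

Policy evaluation with linear features amounts to solving a linear system that is known only through samples. Temporal difference learning [Sutton, 1988] approaches the solution by cheap stochastic steps. LSTD [Bradtke and Barto, 1996; Boyan, 1999] estimates the whole system, which makes better use of data but needs quadratic storage. Between the two lies t-LSTD [Gehring et al., 2016], which keeps only the $r$ leading singular directions of the estimated matrix.

The main theorem of Gehring et al. [2016] bounds the error of the truncated solution. It builds on the analysis of regularized LSTD [Bertsekas, 2007] and on the theory of ill-posed systems [Groetsch, 1984; Hansen, 1987; 1990]. Several related bounds have appeared since. Pan et al. [2017] use the same smoothness condition to obtain a rate for a preconditioned expected update. Li et al. [2025] state a bound of the same shape, with the same dimension factors, for uncertain dynamics. Ito and Jin [2019] bound the error of a randomized truncated solver when the matrix perturbation is small.

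For the theorem itself, however, the original proof is the only one we know. It expands the truncation error in both the true and the sampled singular bases, and passes from an $\ell_2$ norm to an $\ell_1$ norm. It then estimates the resulting double sum twice: once by separating diagonal from off-diagonal terms with an auxiliary error function, and once by a nine-step chain.

In this work, we leave the truncation error unexpanded, as a projection of the true solution. We need only that this projection does not lengthen vectors and that it annihilates the retained directions. This has three benefits. First, the double sum, the change of norm and the auxiliary function all disappear, and both branches of the bound come from one summation. Second, the dimension factors enter only at the end, so they can be avoided. Third, the proof is self-contained: it includes the nonnegativity and convergence of the vanishing term, and quotes no perturbation theorem.

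Several ingredients are not ours. The split into sampling and truncation error, and the comparison of scaled true and sampled singular vectors, are due to Gehring et al. [2016]. Reading a smoothness condition as a representation of the solution with bounded coefficients is standard in regularization theory [Groetsch, 1984; Hansen, 1990]. The compactness argument for convergence is also standard.

## 2 Problem formulation

Consider a fixed policy in a finite Markov decision process, with transition matrix $P^\pi$, expected rewards $r_\pi$, and stationary distribution on the diagonal of $D$. The rows of $X$ hold $d$ features for each state. For discount $\gamma$ and trace parameter $\lambda$, the LSTD system $Aw=b$ has

$$
A=X^\top D(I-\gamma\lambda P^\pi)^{-1}(I-\gamma P^\pi)X,\qquad
b=X^\top D(I-\gamma\lambda P^\pi)^{-1}r_\pi .
$$

A trajectory with features $x_i$, rewards $R_{i+1}$ and traces $z_i=\gamma\lambda z_{i-1}+x_i$, where $z_{-1}=0$, gives the estimates

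$$
A_t=\frac1t\sum_{i=0}^{t-1}z_i(x_i-\gamma x_{i+1})^\top,\qquad
b_t=\frac1t\sum_{i=0}^{t-1}z_iR_{i+1}.
$$

The proof does not use this structure. It applies to any real $d\times d$ matrices $A,A_t$ and any $b,b_t\in\mathbb R^d$, and limits are taken along a fixed trajectory.

Write the SVDs as $A=U\Sigma V^\top$ and $A_t=\hat U\hat\Sigma\hat V^\top$, with columns $u_j,v_j,\hat u_j,\hat v_j$ and nonincreasing singular values $\sigma_j,\hat\sigma_j$. Dependence on $t$ is left implicit. Let $k=\operatorname{rank}(A)$. For $1\le r\le d$, the truncated matrix and the two solutions to be compared are

$$
A_{t,r}=\sum_{j=1}^r\hat\sigma_j\hat u_j\hat v_j^\top,\qquad
w_{t,r}=A_{t,r}^\dagger b_t,\qquad
w^*=A^\dagger b=\sum_{j=1}^k\frac{u_j^\top b}{\sigma_j}\,v_j .
$$

Here $\dagger$ is the pseudo-inverse, and $\|\cdot\|$ will denote the Euclidean norm.

## 3 Characterizing the truncation error

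Truncation limits the amplification of noise to $1/\hat\sigma_r$, but loses the part of $w^*$ outside the retained directions. Two assumptions of Gehring et al. [2016] control this loss.

**Assumption 1:** The *discrete Picard condition* holds: for some $p>1$, we have $|u_j^\top b|\le\sigma_j^p$ for $j=1,\dots,k$.

The original assumption also bounds $|u_j^\top b|$ for $j>k$. We do not need that part.

**Assumption 2:** $A_t\to A$ as $t\to\infty$.

Singular vectors are not unique, and Gehring et al. compare the most similar ones. To make this precise, we call the two SVDs *matched* if they minimize

$$
m(t)=\sum_{j=1}^k\|v_j-\hat v_j\|
$$

over the compact set of pairs of an SVD of $A$ and an SVD of $A_t$. Assumption 1 always refers to the SVD of $A$ used in the comparison.

If the nonzero singular values of $A$ are distinct, each pair $(u_j,v_j)$ with $j\le k$ is unique up to a common sign. Flipping $(\hat u_j,\hat v_j)$ has the same effect on $m(t)$ as flipping $(u_j,v_j)$. In that case, the SVD of $A$ can be held fixed.

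**Theorem 1 (Bias-variance trade-off; Gehring et al., 2016).** *Define*

$$
\epsilon(t)=\min\Big(k\sigma_1^{p-1},\ \sum_{j=1}^k\big\|\sigma_j^{p-1}v_j-\hat\sigma_j^{p-1}\hat v_j\big\|+\hat\sigma_r^{p-1}-\sigma_r^{p-1}\Big).
$$

*(a) For any choice of the two SVDs, $\epsilon(t)\ge0$. If Assumption 1 holds and $\hat\sigma_r>0$, then*

$$
\|w_{t,r}-w^*\|\le\frac1{\hat\sigma_r}\|b_t-A_tw^*\|+(d-r)\,\epsilon(t)+\underbrace{(d-r)\,\sigma_r^{p-1}}_{\text{bias}}. \tag{1}
$$

*(b) Under Assumption 2, with matched SVDs, $\epsilon(t)\to0$ as $t\to\infty$.*

The condition $\hat\sigma_r>0$ only ensures that the right side of (1) is defined. Appendix A contains the full proof. The idea is that $w^*$ is a combination of the vectors $\sigma_j^{p-1}v_j$ with coefficients in $[-1,1]$, so it suffices to add up what truncation removes from each of them. From one such vector it removes at most its length. It also removes at most the distance to the sampled counterpart $\hat\sigma_j^{p-1}\hat v_j$, plus the length of that counterpart when $j>r$.

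**Remark 1:** The factors $d-r$ can be avoided. Under the hypotheses of (1), the same argument gives

$$
\|w_{t,r}-w^*\|\le\frac1{\hat\sigma_r}\|b_t-A_tw^*\|
+\sum_{j=1}^{\min(r,k)}\big\|\sigma_j^{p-1}v_j-\hat\sigma_j^{p-1}\hat v_j\big\|
+\Big(\sum_{j=r+1}^k\sigma_j^{2p-2}\Big)^{1/2}. \tag{2}
$$

Only retained singular vectors appear, and the bias term is at most $\sqrt{d-r}\,\sigma_r^{p-1}$. Equality holds in (2) when $A_t=A$, the two SVDs coincide, and $b_t=b=\sum_{j\le k}\sigma_j^pu_j$.

**Remark 2:** The original wording of the matching convention varies only the SVD of $A_t$, and the original proof then uses $\hat v_j\to v_j$ for $j\le k$. Part (a) covers that reading as it stands. Moreover, under Assumption 2, $\epsilon(t)\to0$ is equivalent to $m(t)\to0$ however the SVDs are chosen. Our proof therefore covers every case in which the original claim is true. If a nonzero singular value repeats and the SVD of $A$ is held fixed, the claim can be false. Appendix B proves the equivalence, gives a counterexample, and supplies the bound that holds in its place.

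## 4 Discussion and conclusion

This paper derived the bias-variance bound for truncated LSTD from one identity and the triangle inequality, with compactness supplying the limit. Leaving the projection unexpanded shortens the proof, and it shows that the bias depends on the discarded spectrum and not on the number of features.

Like the original theorem, the result concerns the exact rank-$r$ truncation of $A_t$. The incremental algorithm truncates repeatedly as samples arrive, and we have not analyzed the error that this accumulates.

## A Proof of Theorem 1

*Proof.* Put $y_j=\sigma_j^{p-1}v_j$, $\hat y_j=\hat\sigma_j^{p-1}\hat v_j$ and $\Delta=\sum_{j\le k}\|y_j-\hat y_j\|$. Let $Q$ be the orthogonal projection onto the span of $\hat v_{r+1},\dots,\hat v_d$.

(a) Since $A_{t,r}^\dagger A_t=I-Q$,

$$
w_{t,r}-w^*=A_{t,r}^\dagger(b_t-A_tw^*)-Qw^*. \tag{3}
$$

The first term has norm at most $\|b_t-A_tw^*\|/\hat\sigma_r$. If $r=d$, then $Q=0$ and (1) follows, so let $r<d$.

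By Assumption 1, $w^*=\sum_{j\le k}c_jy_j$ with $c_j=u_j^\top b/\sigma_j^p\in[-1,1]$. Because $Q$ does not increase norms and annihilates $\hat y_1,\dots,\hat y_r$,

$$
\|Qy_j\|\le\sigma_1^{p-1}
\qquad\text{and}\qquad
\|Qy_j\|\le\|y_j-\hat y_j\|+\hat\sigma_r^{p-1}\,\mathbf 1_{\{j>r\}}. \tag{4}
$$

Summing over $j\le k$ gives

$$
\|Qw^*\|\le\min\big(k\sigma_1^{p-1},\ \Delta+(d-r)\hat\sigma_r^{p-1}\big)\le(d-r)\big(\epsilon(t)+\sigma_r^{p-1}\big).
$$

The last step uses $d-r\ge1$ and $\epsilon(t)+\sigma_r^{p-1}=\min(k\sigma_1^{p-1}+\sigma_r^{p-1},\ \Delta+\hat\sigma_r^{p-1})$. This proves (1).

For every $r$, we have $\epsilon(t)\ge0$: either $r>k$ and $\sigma_r=0$, or $r\le k$ and $\sigma_r^{p-1}-\hat\sigma_r^{p-1}=\|y_r\|-\|\hat y_r\|\le\Delta$.

(b) The triples $(\hat U,\hat\Sigma,\hat V)$ are bounded, so every subsequence has a convergent further subsequence. Since $A_t\to A$, its limit is an SVD $(U',\Sigma,V')$ of $A$. Along this further subsequence, $\hat\Sigma\to\Sigma$ and, by minimality, $m(t)\le\sum_{j\le k}\|v_j'-\hat v_j\|\to0$. Both limits therefore hold along the whole sequence. The identity

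$$
y_j-\hat y_j=\sigma_j^{p-1}(v_j-\hat v_j)+(\sigma_j^{p-1}-\hat\sigma_j^{p-1})\,\hat v_j \tag{5}
$$

now gives $\Delta\to0$, and so $\epsilon(t)\to0$. ∎

*Proof of (2).* In (3), split $w^*=\sum_{j\le k}c_jy_j$ at $j=r$. For $j\le r$, use $\|Qy_j\|\le\|y_j-\hat y_j\|$. The remaining terms $c_jy_j$ are orthogonal, so their sum has norm at most $(\sum_{r<j\le k}\sigma_j^{2p-2})^{1/2}$, and $Q$ does not increase it. ∎

## B Properties of the SVD matching

This appendix justifies Remark 2, and is not needed for Theorem 1.

**When $\epsilon(t)$ vanishes:** Suppose Assumption 2 holds and the SVDs are arbitrary. The proof of $\hat\Sigma\to\Sigma$ did not use matching. If $k\ge1$, the first argument of the minimum defining $\epsilon(t)$ is a positive constant, so $\epsilon(t)\to0$ exactly when $\Delta\to0$. By (5), this happens exactly when $m(t)\to0$. If $k=0$, both $\epsilon(t)$ and $m(t)$ are zero.

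**A counterexample with the SVD of $A$ held fixed:** Take two states, visited independently and uniformly, and let $\gamma=0$. State $i$ has feature vector $\sqrt2\,e_i$. The reward is $2$ on leaving state 1 and $0$ on leaving state 2. If state $i$ is visited $n_i$ times in the first $t$ steps, then

$$
A=I,\qquad b=w^*=\sqrt2\,e_1,\qquad A_t=\tfrac2t\operatorname{diag}(n_1,n_2),\qquad b_t=A_tw^*.
$$

Assumption 2 holds almost surely. Assumption 1 holds for every $p>1$ in the SVD with $u_1=v_1=(e_1+e_2)/\sqrt2$ and $u_2=v_2=(e_1-e_2)/\sqrt2$.

Let $r=1$. Whenever $n_2>n_1$, truncation keeps only the direction $e_2$, so $w_{t,1}=0$ and (1) reads $\sqrt2\le\epsilon(t)+1$. The simple random walk $n_2-n_1$ is almost surely positive infinitely often. Hence no function tending to zero can serve as $\epsilon$ in (1).

**The bound that holds with the SVD of $A$ held fixed:** Suppose Assumption 2 holds, and Assumption 1 holds for one fixed SVD of $A$. Let $r<d$, and let $s\le\min(r,k)$ be the number of singular values of $A$ strictly larger than $\sigma_{r+1}$.

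By the compactness argument in (b), every limit point of $Q$ projects onto a span of eigenvectors of $A^\top A$ with eigenvalues at most $\sigma_{r+1}^2$. These are orthogonal to $v_1,\dots,v_s$, so $Qy_j\to0$ for $j\le s$. Splitting $w^*$ at $j=s$ in (3) gives, whenever $\hat\sigma_r>0$,

$$
\|w_{t,r}-w^*\|\le\frac1{\hat\sigma_r}\|b_t-A_tw^*\|+\underbrace{\sum_{j=1}^s\|Qy_j\|}_{\to\,0}+\Big(\sum_{j=s+1}^k\sigma_j^{2p-2}\Big)^{1/2}.
$$

If $\sigma_r>\sigma_{r+1}$, then $s=r$ and the bias term is that of (2). In the counterexample, $s=0$ and the bias term is $\sqrt2$, which the error attains infinitely often.
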